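# The Inverse Optimal Control Problem for Rapid, Targeted Hand Movements (Fitts' Law)

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hagler's model of targeted hand movements, the subject minimizes a cost functional and selects a generalized energy proportional to the squared target width. Each cost then produces a speed/accuracy law. We solve the inverse problem under this selection rule. We treat deterministic movements in one dimension and all time-invariant quadratic costs that are locally comparable to the integrated squared jerk, or to the integrated square of another derivative. We prove that the law, known down to zero movement time, determines the cost up to a term that affects no movement. We also prove that every sufficiently regular law with the right behavior at short times comes from such a cost. The optimal trajectories solve a wave equation whose only coefficient is the law, and a concave law forces a single-peaked velocity profile. For nondecreasing laws, each additional bit of difficulty takes a bounded time if and only if the cost ignores a band of low frequencies. We deduce that no finite sum of squared derivatives yields Fitts' law exactly on any interval. We conclude with a jerk-control model, solved in closed form, that passes from the cube-root law for easy targets to the logarithmic law for difficult ones.

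## 1 Introduction

Two regularities of aimed hand movements are especially well known. The movement time grows about logarithmically with the ratio of the distance $D$ to the target width $W$, which is Fitts' law. [3, 4] The speed rises to one peak and falls again, as in the minimum-jerk model. [5] Hagler [1, 2] connects the two through the *generalized energy* $\Psi$, the conserved Hamiltonian of the optimal movement. If the movement time is to depend on $D/W$ alone, the subject must select $\Psi\propto W^2$. With the jerk cost this gives a movement time proportional to $(D/W)^{1/3}$, which approximates Fitts' law over the measured range. This leaves open whether any cost gives the logarithm itself, whether that cost is unique, and what movement times reveal about the trajectory.

Earlier work mostly begins with a chosen cost and computes its consequences for the movement time. [1, 2, 6-8] Inverse optimal control of reaching usually estimates finitely many parameters from recorded trajectories. [9-11] The approach closest to ours is that of Berret and Jean, [12] who use the Hamiltonian to recover a cost of time from movement durations when the trajectory cost is given. Here the trajectory cost is the unknown, and it ranges over an infinite-dimensional class. Accounts of Fitts' law based on noise and feedback (e.g. [13, 14]) use a different mechanism and lie outside this class.

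We work with Hagler's selection rule and the admissible costs of Sec. 3.2, which are quadratic, time-invariant, and locally comparable to an integrated squared derivative. In this setting the speed/accuracy law and the cost carry the same information (Theorem 1), and the law gives the trajectories directly (Theorem 2). Concavity of the movement time in $D/W$ implies a single-peaked velocity, so that the first regularity above implies the second (Theorem 3). Logarithmic growth corresponds to a low-frequency cutoff in the cost, and the limiting Fitts slope $b$ locates the cutoff at $2\ln 2/b$ (Theorem 4).

The main observation is that $(D/W)^2$, regarded as a function of the movement time, is the coefficient of a Sturm–Liouville equation whose spectral measure is the cost. We use as published results Krein's theorem on accelerants [15-17] and Bessonov's extension of its direct part. [18] These contain the mathematics of Theorem 1 when the velocity is the control. We reach jerk control and all other orders by a Darboux transformation, a device known for strings and Bessel operators. [19, 20] Theorem 4(a) rests on a weighted Hardy inequality of Muckenhoupt's type. [21] Positivity and Gaussian limits for related equations appear in the theory of Chébli–Trimèche hypergroups. [22] To our knowledge, the connection with movement timing and the conclusions drawn from it are new.

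We begin by describing general speed/accuracy laws (Sec. 2) and the class of costs (Sec. 3). We then recover the cost and the trajectories from the law (Sec. 4), and specialize to logarithmic laws (Sec. 5). The proofs of the theorems are in Appendices 1-6.

## 2 Fitts' Law

We write $T$ for the duration of the motor stage of a movement, and absorb a constant planning time into the intercept $a$. Fitts' law is then: [4]

$$T=a+b\log_2(D/W+1).\tag{1}$$

We consider general *speed/accuracy laws*, which we write with the movement time as the argument:

$$D/W=\rho(T).\tag{2}$$

Thus (1) has $\rho(T)=2^{(T-a)/b}-1$, and the cube-root law of [1] has $\rho(T)=(T/\tau_h)^3$. In both cases $T$ is increasing and concave in $D/W$, so that $\rho$ is convex.

For a nondecreasing law, the greatest time needed for one additional bit of difficulty is:

$$B=\inf\{L>0:\ \rho(T+L)\ge2\rho(T)\text{ for all }T>0\},\tag{3}$$

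with $B=\infty$ when the set is empty. Every power law has $B=\infty$, while (1) with $a=0$ has $B=b$.

## 3 Optimal Control Model

### 3.1 Terminology & Notation

A movement occupies the interval $-s\le t\le s$, where $s=T/2$. We write $V_j(s)$ for the real Sobolev space $H_0^j(-s,s)$, with $V_0(s)=L^2(-s,s)$, and extend its elements by zero. The Fourier transform is $\hat w(\xi)=\int w(t)e^{-i\xi t}dt$.

We fix an *order* $n\ge1$. A *movement* $x(t)$ of duration $T$ and distance $D$ has velocity $v=\dot x\in V_{n-1}(T/2)$ with $\int v\,dt=D$. Its control is $u=x^{(n)}$. Jerk control is the case $n=3$, in which the muscle force is continuous at all times. An *excursion* is a movement that returns to its starting point, which we then take to be the origin.

### 3.2 Cost Functional

We consider quadratic functionals of the velocity that are unchanged by a shift in time:

$$J[x]=\iint k(t-t')\,v(t)\,v(t')\,dt\,dt',\tag{4}$$

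where $k$ is a real, even distribution. We call $J$ *admissible of order $n$* if for every $s$ there are constants $0<c_s\le C_s$ such that all excursions $x\in C_c^\infty(-s,s)$ satisfy:

$$c_s\int u^2dt\le J[x]\le C_s\int u^2dt.\tag{5}$$

Such a cost extends continuously to all movements (Appendix 2). We call an admissible cost *regular* if, for some $\alpha>0$ and some real, even $r\in L^2_{loc}(\mathbb R)$:

$$J[x]=\alpha\left(\int u^2dt+\iint r(t-t')\,u(t)\,u(t')\,dt\,dt'\right).\tag{6}$$

The familiar examples are the *Lagrangian costs*:

$$J[x]=\int\sum_{i=1}^n a_i\,\big(x^{(i)}\big)^2dt,\qquad a_n>0.\tag{7}$$

These are admissible if, for instance, all $a_i\ge0$. They have the form (6), because $\int(x^{(n-i)})^2dt$ is produced by the kernel $(-1)^i|t|^{2i-1}/(2(2i-1)!)$ for $1\le i<n$. The yank-and-force cost of [1] has $n=3$ and $r(t)=-\omega_h^2|t|/2$. The general cost (4) also allows the effort at one instant to depend on the motion at other instants.

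### 3.3 Generalized Energy

The least cost of a movement of distance $D$ and duration $T$ has the form $D^2E(T)$. We define the generalized energy by:

$$\Psi=-D^2E'(T).\tag{8}$$

For Lagrangian costs this equals the Hamiltonian, by the Hamilton–Jacobi relation, and so agrees with [1]. Hagler's selection rule is $\Psi=\kappa W^2$ for a constant $\kappa>0$. We choose the unit of cost so that $\kappa=1$. The rule then takes the form (2), with:

$$\rho(T)=\big(-E'(T)\big)^{-1/2}.\tag{9}$$

We call (9) the *law of the cost*, and identify laws that agree almost everywhere. Adding a constant multiple of $D^2$ to a cost changes neither its law nor its optimal movements.

## 4 Rapid Hand Movements

### 4.1 Recovering the Cost Functional

**Theorem 1.**

*(a) An admissible cost has a unique optimal movement for every $D$ and every $T>0$. The function $E$ is locally absolutely continuous, and $E'<0$ almost everywhere.*

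*(b) If two admissible costs have the same law on $0<T<T_0$, then they have the same order. On all movements of duration at most $T_0$, they differ by a constant multiple of $D^2$.*

*(c) A function $\rho$ on $(0,\infty)$ is the law of a regular cost of order $n$ if and only if $\rho(T)=T^nf(T)$, where $f$ is positive and locally absolutely continuous on $[0,\infty)$ and $f'\in L^2_{loc}[0,\infty)$.*

The proof is in Appendices 1-3. By (b) and (c), every law of the kind described in (c) comes from exactly one admissible cost, up to a multiple of $D^2$. For regular jerk-control costs, the cube-root law is compulsory as $T\to0$. Apart from this and the regularity in (c), the law is arbitrary.

### 4.2 Optimal Trajectory

The trajectories can be found without first reconstructing the cost.

**Theorem 2.** *Let an admissible cost have the law $\rho$, and let $D>0$. The optimal velocity $v_T$ is even, and $\hat v_T(\xi)=D\,\Phi(T,\xi)$, where $\Phi$ is the unique solution, continuous for $T\ge0$, of:*

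$$\Phi(T,\xi)=1-\frac{\xi^2}{4}\int_0^T\frac1{\rho(\sigma)^2}\int_0^\sigma\rho(\theta)^2\,\Phi(\theta,\xi)\,d\theta\,d\sigma.\tag{10}$$

*The second moment $\Sigma(T)=D^{-1}\int t^2v_T(t)\,dt$ satisfies, almost everywhere:*

$$2\Sigma'(T)=\rho(T)^{-2}\int_0^T\rho^2d\sigma.\tag{11}$$

*Consequently, $\Sigma$ on $(0,T_0)$ determines the cost on movements of duration at most $T_0$, up to a positive factor and a multiple of $D^2$.*

The proof is in Appendix 3. Equation (10) is the Fourier transform of a wave equation in which the movement time is the evolution variable:

$$4\,\partial_T\big(\rho^2\,\partial_Tv\big)=\rho^2\,\partial_t^2v.\tag{12}$$

Where $\rho$ is positive and continuously differentiable, differentiating (11) gives:

$$\frac{d\ln(D/W)}{dT}=\frac{1-2\Sigma''(T)}{4\,\Sigma'(T)}.\tag{13}$$

For example, the minimum-jerk profile has $\Sigma=T^2/28$, and (13) returns the value $3/T$ of the cube-root law.

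### 4.3 Velocity Profile

**Theorem 3.** *Suppose that the law of an admissible cost is positive and convex on $(0,\infty)$, as it is when the movement time is increasing and concave in $D/W$. Then for all $D,T>0$, the optimal velocity is nonnegative and is a nonincreasing function of $|t|$.*

The proof is in Appendix 4. Under such a law the hand never reverses, never overshoots, and shows no second peak of speed.

Among laws that end as powers, the hypothesis sits at the right exponent. Suppose that $\rho\propto T^\beta$ for large $T$ with $0<\beta<1$, as Theorem 1(c) permits. Then (11) gives $\Sigma/T^2\to1/(8\beta+4)>1/12$. An even, single-peaked probability density on an interval of length $T$ has variance at most $T^2/12$. The conclusion of Theorem 3 therefore fails for large $T$.

### 4.4 Discussion

The identity (13) contains no cost parameter and does not involve the order of control. It uses only movements with durations near $T$. It therefore tests the selection rule $\Psi\propto W^2$ against all admissible costs at once.

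The selection rule serves only to make $E'$ observable, and other rules can replace it. If the subject minimizes $J+G(T)$ for a known, differentiable cost of time $G$, as in [6, 12], then $\Psi=G'(T)$. The relation between distance and duration then gives $\rho=D/\sqrt{G'(T)}$, and Theorem 1 applies again. The last assertion of Theorem 2 needs no selection rule at all.

## 5 Rapid, Targeted Hand Movements

### 5.1 The Spectrum of a Cost

An admissible cost is nonnegative on excursions. By the Bochner–Schwartz theorem, there is a unique even, tempered, positive measure $\nu$ such that all smooth excursions satisfy:

$$J[x]=\int|\hat x(\xi)|^2\,d\nu(\xi).\tag{14}$$

This measure gives the price of each frequency. We write $\omega_0$ for the distance from zero to its support.

When $\omega_0>0$, the functional $\int|\hat v|^2\xi^{-2}d\nu$ agrees with $J$ on excursions. The two even kernels then have the same second derivative, so the two functionals differ by a multiple of $D^2$. Thus, at a fixed distance, the components of a movement with frequencies below $\omega_0$ are free.

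### 5.2 Fitts' Law

**Theorem 4.** *Let an admissible cost have the law $\rho$.*

*(a) If $\rho$ is nondecreasing, then:*

$$\frac{3}{4B}\le\omega_0\le\frac{4\pi}{B}.\tag{15}$$

*In particular, the time per bit $B$ is finite if and only if $\omega_0>0$.*

*(b) Suppose that $\rho$ is nondecreasing or that the cost is regular. Suppose also that $\rho$ is continuously differentiable for large $T$, and that $d\log_2\rho/dT\to1/b$ with $0<b<\infty$. Then the least nonnegative accumulation point of the support of $\nu$ is:*

$$\omega_c=\frac{2\ln2}{b}.\tag{16}$$

*Thus $\nu$ consists at most of isolated point masses below $\omega_c$. If, in addition, $\rho(T)2^{-T/b}$ is nondecreasing on $(0,\infty)$, then $\omega_0=\omega_c$.*

*(c) Under the hypotheses of (b), the velocity profile has a Gaussian limit, in the sense that for every real $\xi$:*

$$\lim_{T\to\infty}\Phi\big(T,\xi/\sqrt T\big)=\exp\left(-\frac{b\,\xi^2}{8\ln2}\right).\tag{17}$$

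The proof is in Appendix 5. We can now say which models obey (1) exactly.

**Corollary.** *Let $b>0$.*

*(i) No admissible Lagrangian cost (7), of any order, obeys (1) on an open interval of values of $D/W$.*

*(ii) Up to a multiple of $D^2$, exactly one admissible cost obeys (1) with $a=0$ for all $D/W>0$. It has order one, and its cutoff is $\omega_0=2\ln2/b$.*

*(iii) If $d>0$ and $a+b\log_2(d+1)>0$, then some regular jerk-control cost has an increasing law that agrees with (1) for all $D/W\ge d$.*

*Proof.* For (i), we rescale time to a fixed interval. The cost becomes $\sum a_iT^{1-2i}\int(x^{(i)})^2$, minimized over a fixed affine space on which its quadratic part is coercive. Hence $E$ is real analytic for $T>0$. If (1) holds on an interval, it therefore holds for all large $T$, and Theorem 4(b) applies. But $\nu$ has a nonzero polynomial density, so its support accumulates at zero. This is a contradiction.

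For (ii), we apply Theorem 1 with $n=1$, and Theorem 4(b), to $\rho=2^{T/b}-1$.

For (iii), we extend the law continuously below $D/W=d$ by a multiple of $T^3$, and apply Theorem 1(c). ∎

By (ii), Fitts' law with zero intercept cannot hold down to arbitrarily easy targets under jerk control. By (iii), the conflict is confined to the easiest targets.

### 5.3 An Exactly Solvable Model

**Theorem 5.** *Let $\omega_c,\tau_h>0$, let $u=\dddot x$, and define:*

$$J[x]=\frac{\tau_h^6}{3600}\int_{|\xi|>\omega_c}\left(1-\frac{\omega_c^2}{\xi^2}\right)^{5/2}|\hat u(\xi)|^2\,\frac{d\xi}{2\pi}.\tag{18}$$

*This cost is admissible of order three. With $z=\omega_cT/2$, its law is:*

$$\frac DW=\frac{120}{(\omega_c\tau_h)^3}\left[\left(1+\frac3{z^2}\right)\sinh z-\frac3z\cosh z\right].\tag{19}$$

*With $I_2$ the modified Bessel function, its optimal velocity on $|t|\le T/2$ is:*

$$v_T(t)\propto\big(T^2/4-t^2\big)\,I_2\Big(\omega_c\sqrt{T^2/4-t^2}\Big).\tag{20}$$

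The proof is in Appendix 6. The cost (18) is the integrated square of a high-pass filtered jerk.

The bracket in (19) is asymptotic to $z^3/15$ for small $z$ and to $e^z/2$ for large $z$. Easy targets therefore follow Hagler's law $T\sim\tau_h(D/W)^{1/3}$. Difficult targets follow $T=b\log_2(D/W)+\text{const}+o(1)$, with $b$ given by (16). The profile (20) is a generalized Kaiser–Bessel window. [24] It tends to the minimum-jerk profile as $\omega_cT\to0$.

### 5.4 Discussion

Within the admissible class, a logarithmic law requires a cost that is blind to slow motion, apart from isolated frequencies. If the cost describes how the subject perceives the movement, as proposed in [1], then the Fitts slope measures a perceptual threshold in frequency. MacKenzie's value $b=166$ msec/bit for mouse pointing [4] corresponds to $\omega_c\approx8.4$ rad/sec, or about 1.3 Hz. This is an extrapolation, since (16) concerns the limiting slope and the data cover only $1\le D/W\le64$.

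The results also show the limits of this family of models. Recovering the cost requires the law down to $T=0$, and Theorem 1(c) shows that data on a range bounded away from zero cannot suffice. Every admissible cost also produces a symmetric velocity profile, whereas very accurate human movements show a prolonged deceleration. [25] No choice of $k$ in (4) can reproduce that asymmetry. It requires something outside the class, such as noise and feedback, or a running penalty on the distance to the target.

## Appendix 1

We define the objects used in the proofs and state the two published results on which they rest. We fix a horizon $s_0>0$.

A *form of order $j\ge0$* is a quadratic form $Q(w)=\langle k*w,w\rangle$, with $k$ a real, even distribution, that is bounded above and below by positive multiples of $\int(w^{(j)})^2$ on $C_c^\infty(-s_0,s_0)$. It is *regular* if $k=\alpha(-1)^j(\delta+r)^{(2j)}$, with $\alpha>0$ and $r$ even and locally square integrable.

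For $s\le s_0$, the form makes $V_j(s)$ a Hilbert space in which even and odd functions are orthogonal. Let $c_\xi^s$ and $d_\xi^s$ represent the functionals $\int w\cos\xi t\,dt$ and $\int w\sin\xi t\,dt$ in this space. We set:

$$C(s;\xi,\eta)=Q(c_\xi^s,c_\eta^s),\qquad S(s;\xi,\eta)=Q(d_\xi^s,d_\eta^s).\tag{21}$$

Their sum is the reproducing kernel of the space of Fourier transforms.

A *weight* is an almost everywhere positive $h\in L^1(0,s_0)$ for which $M=K/h$ is integrable, where $K(s)=\int_0^sh$. It is *regular of order $j$* if $h/s^{2j}$ belongs to $H^1(0,s_0)$ and is positive on $[0,s_0]$. To each weight we associate the continuous solution of:

$$\varphi(s,\xi)=1-\xi^2\int_0^s\frac1{h(\sigma)}\int_0^\sigma\varphi(\theta,\xi)\,h(\theta)\,d\theta\,d\sigma.\tag{22}$$

This solution exists, is unique, and is entire in $\xi$, because the $m$-th power of the integral operator has norm at most $(\int M)^m/m!$. Equivalently, $(h\varphi')'=-\xi^2h\varphi$, with $\varphi=1$ and $h\varphi'=0$ at the origin. We write $\varphi_\xi=\varphi(\cdot,\xi)$.

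We say that $Q$ *has the weight* $h$ if, for all $s\le s_0$ and all nonzero real $\xi,\eta$:

$$C(s;\xi,\eta)=\int_0^s\varphi_\xi\varphi_\eta\,h,\qquad S(s;\xi,\eta)=\frac1{\xi\eta}\int_0^s\varphi_\xi'\varphi_\eta'\,h.\tag{23}$$

The first identity extends to zero frequency by continuity, so the form determines its weight through $C(s;0,0)=K(s)$.

Conversely, two forms of the same order with the same weight coincide. The cosine and sine functionals span a dense subspace of the dual of $V_j(s_0)$, and (23) gives their inner products. The two kernels then agree on $(-2s_0,2s_0)$.

**Bessonov's theorem** ([18], Theorem 1 with Lemmas 3.1 and 3.3). *Every form of order zero has a weight $h$, and both $h$ and $1/h$ are integrable.*

To translate from [18], we note that $Q(w'+w)=Q(w'-w)$ for $w\in V_1(s_0)$. This is the hypothesis of Lemma 3.1 there, so $Q$ is given by a measure that is sampling for the Paley–Wiener space of type $s_0$ and may be taken even. Theorem 1 there identifies it as a spectral measure of a canonical system with Hamiltonian $\mathrm{diag}(\pi h,1/(\pi h))$, where $h$ is a Muckenhoupt $A_2$ weight. Lemma 3.3 there identifies the spaces of that system with the Paley–Wiener spaces of type $s\le s_0$. The even and odd parts of their reproducing kernels are (23).

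**Krein's theorem** ([15]; for square-integrable kernels, [16], Secs. 3-5 and 13, and [17], Theorem 1.1). *The regular forms of order zero with $\alpha=1$ correspond bijectively to the real functions $p\in L^2(0,s_0)$. Under this correspondence $C=2\int_0^sX_\xi X_\eta$ and $S=2\int_0^sY_\xi Y_\eta$, where:*

$$X'=-pX-\xi Y,\qquad Y'=\xi X+pY,\qquad X(0)=1,\quad Y(0)=0.\tag{24}$$

Setting $h=2e^{-2\int_0^sp}$ and $\varphi=Xe^{\int_0^sp}$ gives (22) and (23). Multiplying a form by $\alpha$ divides its weight by $\alpha$. Thus the weights of the regular forms of order zero are exactly the regular weights of order zero.

## Appendix 2

We show how to pass between consecutive orders.

**Lemma 1.** *Every form $Q^+$ of order $j+1$ can be written as $Q^+(w)=Q(w')$ with $Q$ a form of order $j$. If $Q^+$ is regular, then $Q$ may be taken regular.*

*Proof.* Let $k^+$ be the kernel of $Q^+$. We choose an even $k$ with $-k''=k^+$, and let $Q$ be its quadratic form, so that $Q(w')=Q^+(w)$. With $\|\cdot\|$ the norm of $V_j(s_0)$, the form $Q(w)$ is comparable to $\|w\|^2$ on test functions of integral zero.

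We fix a test function $e$ of integral one and write $w=w_0+\lambda e$, with $\lambda=\int w$. Since $k*e$ is smooth, $Q(w_0,e)$ is a bounded functional of $w_0$. Hence $Q$ is bounded on $V_j(s_0)$.

Adding a constant $c$ to $k$ adds $c\lambda^2$ to $Q(w)$ and leaves $Q(w')$ unchanged. The new form is at least $c_1\|w_0\|^2-c_2|\lambda|\|w_0\|+(c-c_3)\lambda^2$, with $c_1>0$. It is therefore coercive for large $c$. In the regular case, these operations add only an even polynomial to $r$. ∎

**Lemma 2.** *If a form $Q$ of order $j$ has the weight $h$, then the form $Q^+(w)=Q(w')$ of order $j+1$ has the weight $h^+$ and the solution $\varphi^+$ given by:*

$$h^+=\frac{K^2}{h},\qquad\varphi^+=\frac1K\int_0^s\varphi h.\tag{25}$$

*Proof.* The function $h^+=KM$ is integrable, and $K^+/K\le\int_0^sM$. Since $M^+=M-(K^+/K)'$, the function $M^+$ is also integrable. So $h^+$ is a weight. From (22) and (25) we obtain:

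$$h\varphi'=-\xi^2K\varphi^+,\qquad K(\varphi^+)'=h\,(\varphi-\varphi^+).\tag{26}$$

Therefore $h^+(\varphi^+)'=K\varphi-\int_0^s\varphi h$. This vanishes at the origin and has the derivative $K\varphi'=-\xi^2h^+\varphi^+$. Since $\varphi^+(0)=1$, the function $\varphi^+$ solves (22) for $h^+$.

Differentiation maps the even part of $V_{j+1}(s)$ isometrically onto the odd part of $V_j(s)$, and $\int w\cos\xi t=-\xi^{-1}\int w'\sin\xi t$. Using (26), we find:

$$C^+(s;\xi,\eta)=\frac{S(s;\xi,\eta)}{\xi\eta}=\int_0^s\varphi_\xi^+\varphi_\eta^+h^+.\tag{27}$$

Differentiation also maps the odd part of $V_{j+1}(s)$ isometrically onto the even functions in $V_j(s)$ orthogonal to $c_0^s$, and $\int w\sin\xi t=\xi^{-1}\int w'\cos\xi t$. Projecting off $c_0^s$, we find:

$$\xi\eta\,S^+=C(s;\xi,\eta)-\frac{C(s;\xi,0)\,C(s;0,\eta)}{K}=\int_0^s\varphi_\xi\varphi_\eta h-K\varphi_\xi^+\varphi_\eta^+.\tag{28}$$

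The right-hand side vanishes at the origin. By (26), its derivative is $h(\varphi_\xi-\varphi_\xi^+)(\varphi_\eta-\varphi_\eta^+)=h^+(\varphi_\xi^+)'(\varphi_\eta^+)'$. This proves (23) for $Q^+$. ∎

**Lemma 3.** *The map $h\mapsto h^+$ takes the regular weights of order $j$ onto the regular weights of order $j+1$.*

*Proof.* Let $h=s^{2j}f$ be regular. Then $K=s^{2j+1}F$, where $F(s)=\int_0^1\sigma^{2j}f(\sigma s)\,d\sigma$ is positive. Minkowski's inequality gives $\|F'\|_2\le\|f'\|_2\int_0^1\sigma^{2j+1/2}d\sigma$. Hence $h^+=s^{2j+2}F^2/f$ is regular.

Conversely, let $\tilde h=s^{2j+2}/f$ be regular, and continue $f$ by the constant $f(s_0)$ beyond $s_0$. We define $K$ by:

$$\frac1{K(s)}=\int_s^\infty\frac{f(\sigma)}{\sigma^{2j+2}}\,d\sigma=\frac{G(s)}{s^{2j+1}},\qquad G(s)=\int_1^\infty\frac{f(\sigma s)}{\sigma^{2j+2}}\,d\sigma.\tag{29}$$

Here $G$ is positive, and $\|G'\|_2\le\|f'\|_2\int_1^\infty\sigma^{-2j-3/2}d\sigma<\infty$. Thus $K(0)=0$, and $h=K'=K^2/\tilde h=s^{2j}f/G^2$ is regular. By construction, $h^+=\tilde h$. ∎

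## Appendix 3

We prove Theorems 1 and 2.

*Theorem 1(a).* The restriction of $J$ to excursions is a form $Q_n$ of order $n$, with kernel $-k''$. Lemma 1 gives forms $Q_{n-1},\dots,Q_0$ with $Q_{j+1}(w)=Q_j(w')$. The kernel of $Q_{n-1}$ is $k+c$ for a constant $c$, so $Q_{n-1}(v)=J[x]+cD^2$.

By Bessonov's theorem and Lemma 2, each $Q_j$ has a weight $h_j$, and $h_{j+1}=K_j^2/h_j$.

In the Hilbert space $(V_{n-1}(s),Q_{n-1})$, the unique element of least norm with integral $D$ is $v_T=D\,c_0^s/K_{n-1}(s)$. Therefore:

$$E(2s)=\frac1{K_{n-1}(s)}-c,\qquad -E'(2s)=\frac{h_{n-1}}{2K_{n-1}^2}=\frac1{2h_n}.\tag{30}$$

Since $s_0$ is arbitrary, this proves (a). It also identifies the weight of $Q_n$ with the law:

$$h_n(s)=\tfrac12\,\rho(2s)^2.\tag{31}$$

*Theorem 1(b).* The law determines $E$ up to an additive constant. Comparing $Q_{n-1}$ with $\int u^2$ shows that $E(T)$ is comparable to $T^{1-2n}$ as $T\to0$. The two costs therefore have the same order.

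We take $s_0=T_0/2$. By (31), the two forms $Q_n$ have the same weight, so their kernels $-k''$ agree on $(-T_0,T_0)$. The two kernels $k$ are even, so they differ there by a constant.

*Theorem 1(c).* If $J$ is regular, we may take $Q_0$ regular. Krein's theorem and Lemma 3 then show that $h_n$ is regular of order $n$ on every horizon. By (31), this is the stated condition on $\rho$.

Conversely, let $\rho$ satisfy that condition, and define $h_n$ by (31). On each horizon, Lemma 3 gives regular weights $h_{n-1},\dots,h_0$ with $h_j^+=h_{j+1}$. Krein's theorem gives a regular form of order zero with weight $h_0$. Lemma 2 then gives a regular form of order $n$ with weight $h_n$.

The weight determines the form, so the kernels obtained for $s_0=1,2,\dots$ agree on the nested intervals $(-2s_0,2s_0)$. They define a single even distribution $k^+$ on $\mathbb R$. On each of these intervals, an even $2n$-fold antiderivative of $(-1)^nk^+$ is a positive multiple of $\delta$ plus a square-integrable function. It thus equals $\alpha(\delta+r)$ with $r\in L^2_{loc}$. The resulting cost (6) is admissible, and its law is $\rho$ by (31).

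*Theorem 2.* The function $c_0^s$ is even. By (23) and (25), $\hat v_T/D$ is the solution of (22) for the weight $h_n$. Substituting (31) and $T=2s$ gives (10).

Since $\Sigma=-\partial_\xi^2\Phi(T,0)$, the $\xi^2$ term of (10) gives (11). By (11), the logarithmic derivative of $\int_0^T\rho^2$ is $1/(2\Sigma')$. So $\Sigma$ determines $\rho$ up to a positive factor, and Theorem 1(b) applies after rescaling the cost. ∎

## Appendix 4

We prove Theorem 3. From here on, $h=h_n$ and $\varphi$ is its solution of (22).

A probability distribution is *symmetric unimodal* if it is a mixture of uniform distributions on intervals centered at zero, with the point mass at zero allowed. This class is closed under mixtures and weak limits. By Wintner's theorem it is also closed under convolution ([23], Chapter 1).

By (31), $q=\sqrt h$ is positive and convex. Hence $m=q''/q$ is a nonnegative, locally finite measure on $(0,\infty)$. For $\varepsilon>0$, let $f_\varepsilon$ solve $(hf')'=-\xi^2hf$ with $f=0$ and $hf'=1$ at $\varepsilon$. The function $y=qf_\varepsilon$ satisfies $y''+\xi^2y=y\,m$ in the sense of measures. With $R(\ell)=\sin(\xi\ell)/\xi$, this gives:

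$$y(s)=\frac{R(s-\varepsilon)}{q(\varepsilon)}+\int_{(\varepsilon,s)}R(s-\sigma)\,y(\sigma)\,m(d\sigma).\tag{32}$$

The function $R(\ell)$ is the Fourier transform of $\tfrac12\mathbf 1_{[-\ell,\ell]}$. Iterating (32) expresses $y(s)$ as a sum of integrals, against positive measures, of products of such functions. The $i$-th term is bounded by $s^{i+1}m([\varepsilon,s])^i/(i!\,q(\varepsilon))$, so the sum converges. Hence $f_\varepsilon(s,\xi)/f_\varepsilon(s,0)$ is the characteristic function of a symmetric unimodal distribution.

We now let $\varepsilon\to0$ with $\xi$ and $s$ fixed. We choose $s_1$ so that $\varphi>0$ on $[0,s_1]$. Let $\chi$ be the solution of the same differential equation that equals $\varphi(\sigma)\int_\sigma^{s_1}(h\varphi^2)^{-1}$ on $(0,s_1]$. Then $h(\varphi'\chi-\varphi\chi')=1$, and so:

$$f_\varepsilon(s,\xi)=\chi(\varepsilon)\varphi(s)-\varphi(\varepsilon)\chi(s),\qquad f_\varepsilon(s,0)=\int_\varepsilon^s\frac{d\sigma}{h}.\tag{33}$$

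By (30), the last integral equals $1/K_{n-1}(\varepsilon)-1/K_{n-1}(s)$ and tends to infinity. Since $\varphi(0)=1$, it follows that $\chi(\varepsilon)/f_\varepsilon(s,0)\to1$. Thus $f_\varepsilon(s,\xi)/f_\varepsilon(s,0)\to\varphi(s,\xi)$.

By Lévy's continuity theorem and Theorem 2, $v_T/D$ is a symmetric unimodal probability density. ∎

## Appendix 5

We prove Theorem 4. Under its hypotheses, for every $s_1$ there is a constant $A$ such that $h(\sigma)\le A\,h(s)$ whenever $0<\sigma\le s\le s_1$. When $\rho$ is nondecreasing, we may take $A=1$.

*A Hardy inequality.* Let $0\le\beta<\gamma$, let $K_\beta(s)=\int_\beta^sh$, and let $\mu$ be the supremum of $K_\beta/h$ on $(\beta,\gamma)$. Let $f$ be locally absolutely continuous on $(\beta,\gamma]$, with $f(\gamma)=0$ and $f'\in L^2(h)$. Integration by parts gives:

$$f(\varepsilon)^2K_\beta(\varepsilon)+\int_\varepsilon^\gamma f^2h=-2\int_\varepsilon^\gamma ff'K_\beta\le2\mu\left(\int_\varepsilon^\gamma f^2h\int_\varepsilon^\gamma f'^2h\right)^{1/2}.\tag{34}$$

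Thus $f^2K_\beta$ is bounded, and:

$$\int_\beta^\gamma f^2h\le4\mu^2\int_\beta^\gamma f'^2h,\qquad\text{where }\mu\le A\,(\gamma-\beta)\text{ if }\gamma\le s_1.\tag{35}$$

*The cost in terms of the weight.* We fix $s_0$ and use the form $Q_n$. By (23), the assignment $c_\xi^{s_0}\mapsto\varphi_\xi$ extends to an isometry $U$ from the even part of $V_n(s_0)$ into $L^2((0,s_0),h)$.

For $s<s_0$ we have $Q_n(c_\xi^s,c_\eta^{s_0})=C(s;\xi,\eta)$. So $Uc_\xi^s$ is the projection of $\mathbf 1_{(0,s)}\varphi_\xi$ onto the range of $U$. These two vectors have the same norm and are therefore equal. Taking $\xi=0$ shows that the range contains every $\mathbf 1_{(0,s)}$, so $U$ is onto.

The same argument applies to the isometry $d_\xi^{s_0}\mapsto-\varphi_\xi'/\xi$ on the odd part. There we take a small $\xi\ne0$, for which $\varphi_\xi'<0$ almost everywhere.

Let $\mathcal F(s_0)$ consist of the locally absolutely continuous $f$ on $(0,s_0]$ with $f(s_0)=0$ and $f'\in L^2(h)$. For even $w\in V_{n+1}(s_0)$, we define $f\in\mathcal F(s_0)$ by taking $f'$ to be the image of the odd function $w'$. This correspondence is a bijection. Since $\int w'\sin\xi t=-\xi\hat w(\xi)$, we have:

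$$\xi^2\hat w(\xi)=\int f'\varphi_\xi'h=\xi^2\int f\varphi_\xi h.\tag{36}$$

The boundary term at zero vanishes because $h\varphi'=O(K)$ and $f^2K$ is bounded. Hence $f=Uw$. Extending (14) by continuity, we obtain:

$$\int|\hat w|^2d\nu=\int f^2h,\qquad\int\xi^2|\hat w|^2d\nu=\int f'^2h.\tag{37}$$

Let $N(\omega)$ be the dimension of the space of even functions in $L^2((-\omega,\omega),\nu)$. Then $N(\omega)$ is the supremum, over all $s_0$, of the dimensions of the subspaces of $\mathcal F(s_0)$ whose nonzero elements satisfy:

$$\int f'^2h<\omega^2\int f^2h.\tag{38}$$

Indeed, on such a subspace the restriction of $\hat w$ to $(-\omega,\omega)$ is injective, by (37). Conversely, $\nu$ is tempered, so transforms of even test functions are dense in the even part of $L^2((1+\xi^2)\nu)$. Any finite-dimensional space of even functions vanishing outside $(-\omega,\omega)$ can therefore be approximated with the strict inequality preserved. We note that $N(\omega)>0$ exactly when $\omega>\omega_0$.

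*Part (a).* Suppose that $\rho(T+L)\ge2\rho(T)$ for all $T$. Then $h$ grows by a factor of at least four over each interval of length $L/2$, so $M\le(L/2)\sum_{i\ge0}4^{-i}=2L/3$. By (35), $\omega_0\ge3/(4L)$.

If instead $L<B$, there is an interval of length $L/2$ on which $h$ varies by a factor of less than four. One arch of a sine on that interval satisfies (38) with $\omega=4\pi/L$. Letting $L\to B$ from each side gives (15).

*Part (b).* By (31), $h'/(2h)\to\omega_c$ as $s\to\infty$.

Let $0<\omega<\omega_c$, and choose $s_1$ so that $h'\ge2\omega h$ beyond $s_1$. We divide $(0,s_1]$ into finitely many intervals of length at most $1/(2A\omega)$. On each of these, and on $(s_1,s_0)$ for any $s_0>s_1$, we have $\mu\le1/(2\omega)$. By (35), no $f$ that vanishes at the right endpoints of all these intervals satisfies (38). The number of conditions does not depend on $s_0$, so $N(\omega)<\infty$.

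Now let $\omega>\omega_c$. We put $f=y/\sqrt h$, where $y$ is one arch of a sine on an interval of length $\ell$. As the interval moves to infinity:

$$\frac{\int f'^2h}{\int f^2h}=\frac{\int\big(y'-y\,h'/(2h)\big)^2}{\int y^2}\longrightarrow\frac{\pi^2}{\ell^2}+\omega_c^2.\tag{39}$$

For large $\ell$, this gives arbitrarily many disjointly supported functions satisfying (38), so $N(\omega)=\infty$.

The support of $\nu$ is thus finite in $(-\omega,\omega)$ for every $\omega<\omega_c$, and infinite for every $\omega>\omega_c$. This proves (16). If $\rho(T)2^{-T/b}$ is nondecreasing, then so is $h(s)e^{-2\omega_cs}$. In that case $M\le1/(2\omega_c)$, and (35) gives $\omega_0=\omega_c$.

*Part (c).* The function $M$ tends to $1/(2\omega_c)$ and has a finite supremum $M_*$. For $2|\xi|M_*\le1$, the monotone map $\zeta\mapsto h^{-1}\int_0^s(\xi^2+\zeta^2)h$ preserves the set $0\le\zeta\le2\xi^2M_*$. Its iterates, started from zero, increase to a fixed point $\zeta$.

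Differentiation shows that $\exp(-\int_0^s\zeta)$ solves (22), so it equals $\varphi$. Since $\xi^2M\le\zeta\le(\xi^2+4\xi^4M_*^2)M$, we have, uniformly in $s$:

$$\ln\varphi(s,\xi)=-\xi^2\big(1+O(\xi^2)\big)\int_0^sM.\tag{40}$$

We replace $\xi$ by $\xi/\sqrt T$ and put $s=T/2$. The limit is $-\xi^2/(4\omega_c)$, which gives (17). ∎

## Appendix 6

We prove Theorem 5. By rescaling the cost, we may take $\tau_h^3=60$.

With $j_m$ the spherical Bessel function, $G_m(y)=j_m(\sqrt y)/y^{m/2}$ is entire, and $G_m'=-G_{m+1}/2$. We put $\lambda^2=\xi^2-\omega_c^2$ and define:

$$Z(s,\xi)=s^3G_2(\lambda^2s^2),\qquad q(s)=Z(s,0),\qquad h=2q^2.\tag{41}$$

The function $\omega_c^3q(s)$ is the bracket in (19) with $z=\omega_cs$, so $h$ is the weight (31) of that law. The ratio $q/s^3$ is smooth and positive on $[0,\infty)$. By Theorem 1(c), (19) is therefore the law of a regular cost $\tilde J$ of order three.

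Bessel's equation gives $Z''=(6/s^2-\lambda^2)Z$, and so $(qZ'-q'Z)'=-\xi^2qZ$. Since $Z\sim s^3/15$ at the origin, the solution of (22) is $\varphi=Z/q$.

We next identify $\tilde J$. Let $w$ be an even test function, and let $f=Uw$ as in Appendix 5. For $\xi>\omega_c$ we have $\hat w(\xi)=\int f\varphi_\xi h=2\lambda^{-3}\int fq\,\lambda s\,j_2(\lambda s)\,ds$. Parseval's identity for the Hankel transform gives:

$$\tilde J[w]=\int f^2h=\frac1\pi\int_0^\infty\lambda^6\hat w^2\,d\lambda=\int_{|\xi|>\omega_c}\left(1-\frac{\omega_c^2}{\xi^2}\right)^{5/2}\xi^6\hat w^2\,\frac{d\xi}{2\pi}.\tag{42}$$

So $\tilde J$ and (18) agree on even excursions. By polarization, the difference of their kernels on excursions annihilates $w_1*w_2$ for all even test functions $w_1,w_2$. Letting $w_2\to\delta$ shows that this even distribution is zero. Hence (18) is admissible and differs from $\tilde J$ by a multiple of $D^2$. This proves (19).

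Finally, Taylor's formula and Poisson's integral give:

$$Z=s^3\sum_{l\ge0}\frac{(\omega_c^2s^2/2)^l}{l!}\,G_{l+2}(\xi^2s^2),\qquad G_m(\xi^2s^2)=\frac1{2^{m+1}m!}\int_{-1}^1(1-y^2)^m\cos(\xi sy)\,dy.\tag{43}$$

By Theorem 2, the optimal velocity on $|t|\le s$ is therefore:

$$v_T(t)\propto(s^2-t^2)^2\sum_{l\ge0}\frac{\big(\omega_c^2(s^2-t^2)/4\big)^l}{l!\,(l+2)!}.\tag{44}$$

By the power series of $I_2$, this is (20). ∎
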